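# Negative weights in stepped wedge cluster randomized trials in the presence of decaying correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

When the treatment effect in a stepped wedge trial changes with exposure time, the estimator from a constant-effect model targets a weighted sum of the time-specific effects. Kenny et al. computed the weights for the standard design with exchangeable correlation and found that some are negative. We determine their sign pattern for a class of covariance structures that contains every sum of a random intercept, independent noise and positively correlated AR(1) components. With equal allocation to the steps, any number of baseline periods and a wait-list arm of any size, the weights are a strictly decreasing sequence multiplied by an explicit positive factor. They therefore change sign at most once, and negative weights occur exactly when the wait-list share is below an explicit threshold. The negative weights total less than 1/2 under symmetric allocation and less than 1 under any allocation, and neither constant can be lowered. For exchangeable correlation, we also extend the formula of Kenny et al. to models that assume the effect is constant only after a given exposure time.

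## 1 Introduction

In a stepped wedge trial, clusters move from control to treatment at randomly assigned times. The usual analysis has a fixed effect for each period and one coefficient for treatment [1]. This is known as the *immediate treatment* (IT) model. Many interventions take time to work, so it matters what the IT model estimates when the effect depends on *exposure time*, the time since a cluster crossed over.

Kenny et al. [2] answered this question for the standard design with $Q$ sequences and a common correlation $\phi$ between the cluster-period means of a cluster. If $\delta(s)$ is the effect at exposure time $s$, their Theorem 1 gives $E[\hat\delta]=\sum_s w(s)\delta(s)$, where

$$
w(s)=\frac{6(Q+1-s)\{(1+\phi+\phi Q)Q-(1+2\phi Q)s\}}{Q(Q+1)(Q-1)(2+\phi Q)}.\tag{1}
$$

The last weight is negative whenever $\phi>0$. They examined two other covariance structures numerically with $Q=3$. They left open the analysis of further correlation structures, of cohort sampling, and of their *restricted exposure time indicator* (RETI) model.

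Lee et al. [3] derived analogous weights for effects that vary with calendar time, and Chen et al. [4] treated multiple interventions. Both assume exchangeable correlation.

Halkiewicz and Alexeev [5] added a wait-list arm, which is never treated during the trial. Under exchangeable correlation, they showed that the weights remain $Q+1-s$ times a linear function of $s$. With fixed cluster effects, they showed that no weight is negative exactly when the wait-list share is at least $(Q-1)/(Q+1)$.

In practice, correlation often decays with the time between measurements [6, 7]. Levy and Yamal [8] gave a matrix expression for the bias under such structures and evaluated it for particular designs. In econometrics, negative weights in fixed effects regressions have been traced to comparisons that use treated units as controls [9, 10].

Three questions remain. The first is which weights are negative when correlation decays. The second is how large the negative weights can be. The third is what the RETI model estimates when it is misspecified.

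Section 2 answers the first two questions and section 3 answers the third under exchangeable correlation. Section 4 gives examples, and section 5 discusses implications and limitations. Proofs are in Appendix A.

## 2 Behavior of the IT model under decaying correlation

### 2.1 Model and weights

Clusters are observed in periods $1,\dots,J$, with $J\ge3$. Sequence $q\in\{0,\dots,J\}$ is treated in the periods $j>q$, so sequence $J$ is a wait-list. A fraction $p_q$ of the clusters follows sequence $q$, and at least two of these fractions are positive. The vector $\bar Y_q$ of mean outcomes in sequence $q$ satisfies

$$
E[\bar Y_{qj}]=\beta_j+\delta(j-q),\qquad \delta(s)=0\text{ for }s\le0.
$$

We call a design *balanced* if it has $b\ge0$ baseline periods, $Q=J-b\ge2$ steps and a wait-list share $\pi\in[0,1)$, with

$$
p_b=\dots=p_{J-1}=(1-\pi)/Q,\qquad p_J=\pi.
$$

The *standard* design has $b=1$ and $\pi=0$.

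The IT model is fitted to the cluster-period means by weighted least squares, using the same positive definite working covariance matrix $V$ for all clusters. This matrix need not be the true covariance. Write

$$
P=V^{-1},\qquad r=P\mathbf 1,\qquad c_{ij}=-P_{ij}\quad(i\ne j),
$$

where both $i$ and $j$ index periods. Let $x_q$ have entries $I\{j>q\}$, let $\bar x=\sum_qp_qx_q$, and let $m_{ij}=\bar x_j-\bar x_i$. Set $p_q=0$ for $q<0$.

**Lemma 1.** *The IT estimator is $\hat\delta=D^{-1}\sum_qp_q(x_q-\bar x)'P\bar Y_q$, where*

$$
D=\sum_jr_j\bar x_j(1-\bar x_j)+\sum_{i<j}c_{ij}m_{ij}(1-m_{ij})>0.
$$

*Its expectation is $\sum_{s\ge1}w(s)\delta(s)$, where $\sum_sw(s)=1$ and*

$$
Dw(s)=\sum_jr_j(1-\bar x_j)p_{j-s}+\sum_{i<j}c_{ij}\Big[\big(I\{s\le j-i\}-m_{ij}\big)p_{j-s}+m_{ij}p_{i-s}\Big].\tag{2}
$$

*Proof.* See Appendix A.1.

This elementary identity separates within-period from between-period comparisons, in the spirit of [9, 11]. We write $N=\sum_s\max\{-w(s),0\}$ for the total negative weight.

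### 2.2 Correlation structures

We call $V$ *decaying* if $V=\tau^2\mathbf{11}'+\Gamma$, where $\tau^2\ge0$ and $\Gamma$ is the covariance matrix of $J$ consecutive terms of a stationary autoregression

$$
\eta_t=\sum_{k\ge1}\alpha_k\eta_{t-k}+\epsilon_t,\qquad \alpha_1\ge\alpha_2\ge\dots\ge0,\qquad\sum_k\alpha_k<1,
$$

whose innovations $\epsilon_t$ have positive variance. The order of the autoregression may be infinite.

**Lemma 2.** *Suppose that*

$$
V_{ij}=\tau^2+\sigma_0^2I\{i=j\}+\sum_{m=1}^M\sigma_m^2\rho_m^{|i-j|},\qquad 0<\rho_m<1,
$$

*and that $\sigma_0,\dots,\sigma_M$ are not all zero. Then $V$ is decaying.*

*Proof.* See Appendix A.2.

Lemma 2 covers the exchangeable, nested exchangeable and closed-cohort block exchangeable structures, for which every $\alpha_k$ is zero. It also covers discrete-time decay [6], proportional decay [7], and cohort models with different decay rates for clusters and individuals. Results of this kind are known in prediction theory [12]; we include a proof for completeness.

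### 2.3 Signs of the weights

For decaying $V$, define

$$
h(n)=n-\sum_{k=1}^{n-1}(n-k)\alpha_k>0\quad(n\ge1),\qquad \psi_k=\frac{c_{J-k,J}}{P_{JJ}}.
$$

Here $\psi_k$ is the coefficient of period $J-k$ when the last period is linearly predicted from all earlier periods under $V$. The following is our main result.

**Theorem 1.** *Suppose that the design is balanced and $V$ is decaying.*

*(a) The ratio $w(s)/h(Q+1-s)$ is strictly decreasing in $s=1,\dots,Q$. In particular, $w(1)>0$, and every weight that follows a nonpositive weight is negative.*

*(b) Some weight is negative if and only if*

$$
\pi<\pi^*\equiv\frac{\sum_{k=1}^{Q-1}k\psi_k}{Q-\sum_{k=1}^{Q-1}(Q-k)\psi_k}.\tag{3}
$$

*We have $0\le\pi^*<1$, and $\pi^*=0$ only if $V$ is a multiple of the identity.*

*(c) Let $\pi<\pi^*$. Over the effect curves with $0\le\delta(1)\le\dots\le\delta(Q)=1$, the range of $E[\hat\delta]$ is exactly $[-N,1]$. The value $-N$ is attained by the delayed effect that jumps from 0 to 1 at the first exposure time with a negative weight.*

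*Proof.* See Appendices A.3 and A.4.

Under exchangeable correlation, $h(n)=n$, and part (a) is the factorization visible in (1) and in [5]. The theorem shows that this factorization persists when the weights are no longer polynomials in $s$. In a standard design, the weights change sign exactly once for every decaying structure other than independence.

The proof applies the autoregressive filter to the differences of the weights and then uses a maximum principle. Studying a finite covariance matrix through the infinite-past predictor is a classical device in prediction theory; see, for example, [13].

### 2.4 Size of the negative weights

The next result does not require a balanced design.

**Theorem 2.** *Suppose that $V$ is decaying.*

*(a) For every allocation, $N<1$.*

*(b) If $p_q=p_{J-q}$ for $1\le q\le J-1$ and $p_0\le p_J$, then $N<1/2$. This includes the standard design, with or without an added wait-list.*

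*The constant in (b) is best possible for each $J$, and the constant in (a) is best possible as $J\to\infty$.*

*Proof.* See Appendix A.5.

Under (b), if all time-specific effects lie in an interval of length $\ell$, then $E[\hat\delta]$ lies within $\ell/2$ of that interval.

## 3 Behavior of the RETI model when the effect curve does not flatten

The RETI model of [2] has a separate parameter for each exposure time below a chosen flattening time $s^*$, and one parameter for all $s\ge s^*$. The weighted least squares estimator $\hat\delta_{s^*}$ of the last parameter is used to estimate the long-term effect. Taking $s^*=1$ gives the IT model.

**Theorem 3.** *Consider a standard design with exchangeable working correlation $\phi\in[0,1)$, and let $1\le s^*\le Q$. Put $\lambda=1/Q+\phi/(1+\phi Q)$ and*

$$
\xi_1=\frac{Q+1}{\lambda Q},\qquad \xi_{t+1}=1+\frac{(Q-t)\xi_t}{Q+2-t-\lambda\xi_t}\quad(1\le t<s^*).\tag{4}
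$$

*Then $E[\hat\delta_{s^*}]=\sum_{s=s^*}^Qw^*(s)\delta(s)$, where the weights sum to one and are a positive multiple of*

$$
(Q+1-s)(s_0-s),\qquad s_0=s^*+2/\lambda-\xi_{s^*}.
$$

*Proof.* See Appendix A.6.

For $s^*=1$ we obtain $s_0=Q(1+\phi+\phi Q)/(1+2\phi Q)$, which recovers (1).

## 4 Examples

**Exchangeable correlation.** With $b=1$, every $\psi_k$ equals $\phi/\{1+(Q-1)\phi\}$. Hence $\pi^*=(Q-1)\phi/\{2+(Q-1)\phi\}$. Letting $\phi\to1$ recovers the threshold $(Q-1)/(Q+1)$ of [5].

**AR(1) correlation.** Let $V_{ij}\propto\rho^{|i-j|}$. Up to a common factor, $c_{j,j+1}=\rho$, the $c_{ij}$ at larger lags vanish, and $r_j=(1-\rho)^2$ for $1<j<J$. For the standard design, (2) gives

$$
w(s)=\frac{\tfrac12(1-\rho)^2(Q-s)(Q+1-s)+\rho\,(Q^2I\{s=1\}-1)}{Q(Q-1)\{\rho+(1-\rho)^2(Q+1)/6\}}.
$$

The threshold is $\pi^*=\rho/\{Q-(Q-1)\rho\}$. With $Q=6$ and $\rho=0.8$, all weights except the first are negative. Removing every negative weight requires wait-listing 40% of the clusters.

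**Unequal allocation.** Let $J=6$ and $(p_1,p_3,p_5)=(0.1,0.4,0.5)$, with exchangeable correlation $\phi=1/3$. The weights are $(58,43,-5,3,-7)/92$, which change sign three times. Thus Theorem 1(a) does not extend to arbitrary allocations.

**The RETI model.** For $Q=6$, $\phi=0.5$ and $s^*=3$, Theorem 3 gives

$$
E[\hat\delta_3]\approx0.765\,\delta(3)+0.300\,\delta(4)+0.017\,\delta(5)-0.083\,\delta(6).
$$

The estimator of the long-term effect therefore weights the longest observed exposure negatively.

## 5 Discussion

### 5.1 Implications for design and analysis

In a standard design, replacing exchangeable correlation by a decaying structure never removes the risk of sign reversal, unless that structure is independence. Without a wait-list, extra baseline periods do not remove it either. A wait-list does, and (3) gives the required size from a single row of $V^{-1}$. Nonnegative weights need not be equal, however, so the IT estimator can still be biased for the time-averaged effect.

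### 5.2 Assumptions and limitations

We have assumed a linear model and a fixed working covariance shared by all clusters. This excludes working covariances that depend on cluster size or include a random treatment effect. If an estimated covariance converges to a decaying matrix as the number of clusters grows, Theorems 1 and 2 describe the probability limit of the estimator.

### 5.3 Future research directions

The constant 1/2 is sharp over symmetric allocations, but we have not found the supremum of $N$ for the standard design with a given $Q\ge3$. For comparison, (1) gives $N\to1/4$ as $Q\to\infty$ with $\phi>0$ fixed. We also do not know whether the RETI weights change sign at most once under every decaying structure.

## 6 Conclusions

The sign pattern found by Kenny et al. holds throughout the class of decaying correlation structures. In balanced designs, any negative weights fall on a final block of exposure times, and they are present exactly when the wait-list share is below (3). Under symmetric allocation, they total less than one half.

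## Appendix A: Proofs

### A.1 Proof of Lemma 1

The estimator minimizes $\sum_qp_q(\bar Y_q-\beta-\delta x_q)'P(\bar Y_q-\beta-\delta x_q)$. For fixed $\delta$, the minimizer is $\beta=\sum_qp_q(\bar Y_q-\delta x_q)$. Substituting gives the stated estimator with

$$
D=\sum_qp_q(x_q-\bar x)'P(x_q-\bar x)>0.
$$

The period effects cancel from its expectation, so

$$
Dw(s)=\sum_{q\le J-s}p_q\,[P(x_q-\bar x)]_{q+s}.\tag{5}
$$

Summing over $s$ gives $\sum_qp_qx_q'P(x_q-\bar x)=D$, so the weights sum to one.

Since $P$ is symmetric,

$$
y'Pz=\sum_jr_jy_jz_j+\sum_{i<j}c_{ij}(y_j-y_i)(z_j-z_i).
$$

Take $y=x_q-\bar x$, for which $y_j-y_i=I\{i\le q<j\}-m_{ij}$, and average over $q$ with weights $p_q$. The choice $z=y$ gives the formula for $D$. The choice $z_j=I\{j-q=s\}$ gives (2). ∎

### A.2 Proof of Lemma 2

If there is no AR(1) component, take every $\alpha_k=0$. Otherwise we may assume that $\rho_1>\dots>\rho_M$ and $\sigma_1^2,\dots,\sigma_M^2>0$. In the variable $y=\cos\omega$, the spectral density of the part without the intercept is proportional to

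$$
\sigma_0^2+\sum_{m=1}^M\frac{\sigma_m^2(1-\rho_m^2)}{1+\rho_m^2-2\rho_my}.
$$

This function has poles at $y(\rho_m)$, where $y(\rho)=(\rho+\rho^{-1})/2$. Between consecutive poles it increases from $-\infty$ to $\infty$. For each $m<M$ it therefore has a zero $y(\zeta_m)$ with $\rho_m>\zeta_m>\rho_{m+1}$.

Beyond the last pole it increases from $-\infty$ to $\sigma_0^2$. If $\sigma_0^2>0$, it has a further zero $y(\zeta_M)$ with $0<\zeta_M<\rho_M$. If $\sigma_0^2=0$, put $\zeta_M=0$. Counting degrees shows that there are no other zeros.

The spectral density is thus proportional to $|a(e^{\mathrm i\omega})|^{-2}$, where

$$
a(z)=\prod_m\frac{1-\rho_mz}{1-\zeta_mz}=1-\sum_m\frac{B_mz}{1-\zeta_mz},\qquad B_m=-\frac{\prod_l(\zeta_m-\rho_l)}{\prod_{l\ne m}(\zeta_m-\zeta_l)}.
$$

The numerator product has $m$ negative factors and the denominator has $m-1$, so $B_m>0$. Hence $\alpha_k=\sum_mB_m\zeta_m^{k-1}$ is nonnegative and nonincreasing. Finally, $1-\sum_k\alpha_k=a(1)>0$. ∎

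### A.3 A maximum principle

Let $V$ be decaying. Rescaling $V$ does not change the weights, so assume that the innovation variance is one. Put

$$
a(z)=1-\sum_k\alpha_kz^k,\qquad \varepsilon=a(1)>0,\qquad 1/a(z)=\sum_{l\ge0}u_lz^l.
$$

The $u_l$ are nonnegative and summable because $1/a=\sum_{m\ge0}(1-a)^m$. For bounded sequences indexed by $\mathbb Z$, define

$$
(AZ)_t=Z_t-\sum_{k\ge1}\alpha_kZ_{t-k},\qquad (UZ)_t=\sum_{l\ge0}u_lZ_{t-l}.
$$

Define $A^*$ and $U^*$ in the same way with time reversed. These four convolution operators commute, and $AU$ and $A^*U^*$ are the identity. The matrix $\Gamma$ is the restriction of $UU^*$ to $\{1,\dots,J\}$. Multiplying out gives

$$
(A^*AZ)_t=\varepsilon^2Z_t+\sum_{k\ne0}\nu_{|k|}(Z_t-Z_{t+k}),\qquad \nu_k=\alpha_k-\sum_{l\ge1}\alpha_l\alpha_{l+k}\ge\varepsilon\alpha_k\ge0.\tag{6}
$$

Below, vectors of the form $Pz$ are extended by zero outside $\{1,\dots,J\}$, and $e_i$ is the $i$th unit vector.

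**Lemma 3.** *(i) All $r_j$ are positive and all $c_{ij}$ are nonnegative. Moreover, $c_{j,j+1}>0$ unless $V$ is a multiple of the identity.*

*(ii) Every $z\in[0,1]^J$ extends to a sequence $Z\in[0,1]^{\mathbb Z}$ such that*

$$
(U^*Pz)_t=(AZ)_t-\varepsilon\tau^2r'z\qquad\text{for all }t.\tag{7}
$$

*Proof.* Define $Z=\tau^2r'z+UU^*Pz$. Its restriction to $\{1,\dots,J\}$ is $VPz=z$, and applying $A$ gives (7). It remains to prove (i) and $0\le Z\le1$.

First suppose that $\tau=0$. Then $Z_t\to0$ as $|t|\to\infty$, and $A^*AZ=Pz$ vanishes outside $\{1,\dots,J\}$. If $Z$ took a negative value, it would attain a negative minimum at some $t$ outside this set. Equation (6) would then give $(A^*AZ)_t<0$, a contradiction. The same argument excludes a maximum above one.

Taking $z=\mathbf 1$ in (6) now gives $r_j\ge\varepsilon^2$. Taking $z=e_i$ gives $c_{ij}\ge\nu_{|j-i|}$. In particular, $c_{j,j+1}>0$ if $\alpha_1>0$.

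For general $\tau$, let $r^0$, $c^0_{ij}$ and $Z^0[z]$ be the corresponding quantities for $\Gamma$. With $K=1+\tau^2\mathbf 1'r^0$, the Sherman–Morrison formula gives

$$
r=r^0/K,\qquad c_{ij}=c^0_{ij}+\tau^2r_i^0r_j^0/K.
$$

This proves (i), since $\tau=\alpha_1=0$ makes $V$ the identity.

Put $\mu=\tau^2r'z$, which lies in $[0,1)$. Since $Pz=\Gamma^{-1}(z-\mu\mathbf 1)$, linearity gives

$$
Z=Z^0[z]+\mu(1-Z^0[\mathbf 1]),\qquad 1-Z=Z^0[\mathbf 1-z]+(1-\mu)(1-Z^0[\mathbf 1]).
$$

Both sequences are nonnegative by the case $\tau=0$. ∎

### A.4 Proof of Theorem 1

Write $p=(1-\pi)/Q$, so that $\bar x_j=p(j-b)_+$. Put $W(s)=Dw(s)/p$, which vanishes for $s>Q$. Also put $g_l=1-\sum_{k<l}\alpha_k$ for $l\ge1$. The $g_l$ are positive and nonincreasing, and $h(n)=g_1+\dots+g_n$.

*Step 1: differences of the weights.* Let $y=P(\mathbf 1-\bar x)$, and set $y_j=c_{ij}=0$ for $j>J$. For $j>q$ we have $[P(x_q-\bar x)]_j=y_j+\sum_{i\le q}c_{ij}$. By (5),

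$$
W(s)=\sum_{j=b+s}^J\Big(y_j+\sum_{i=1}^{j-s}c_{ij}\Big).
$$

A pair $(i,j)$ occurs here exactly when $j\ge\max(i,b)+s$. Therefore

$$
f(s)\equiv W(s)-W(s+1)=y_{b+s}+\sum_{i=1}^Jc_{i,\max(i,b)+s}.
$$

For $s\ge1$, define $v(s)=\sum_{l\ge0}u_lf(s+l)$. Then $v(s)=0$ for $s>Q$, and

$$
v(s)=(U^*y)_{b+s}+\sum_{i=1}^JG_i\big(\max(i,b)+s\big),\qquad G_i(t)=-(U^*Pe_i)_t.\tag{8}
$$

*Step 2: $v$ is strictly decreasing on $\{1,\dots,Q\}$.* Apply Lemma 3(ii) to $z=e_i$. The extension $Z$ is nonnegative and vanishes on $\{i+1,\dots,J\}$. Hence

$$
G_i(t)=\varepsilon\tau^2r_i+\sum_{k\le i}\alpha_{t-k}Z_k\qquad(i<t\le J).
$$

This is nonnegative, and it is nonincreasing in $t$ because the $\alpha_k$ are nonincreasing. Since $G_i(t)=0$ for $t>J$, the function $G_i$ is nonincreasing on all $t>i$.

Next apply Lemma 3(ii) to $z=\mathbf 1-\bar x$. For $t\le J$, write the extension as

$$
Z_t=1-p(t-b)_+-d_t.
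$$

Here $d_t=0$ for $1\le t\le J$, and $d_t=1-Z_t\ge0$ for $t\le0$. The operator $A$ maps the sequence $(t-b)_+$ to a sequence whose value at $b+s$ is $h(s)$. So, for $1\le s\le Q$, equation (7) gives

$$
(U^*y)_{b+s}=\varepsilon-\varepsilon\tau^2r'z-p\,h(s)+\sum_{k\le0}\alpha_{b+s-k}d_k.
$$

The last sum is nonincreasing in $s$, and $h$ is strictly increasing. It follows from (8) that $v(1)>\dots>v(Q)$.

*Step 3: recovering the weights.* Inverting the definition of $v$ gives $f(s)=v(s)-\sum_k\alpha_kv(s+k)$. Summing from $s$ onward, we obtain

$$
W(s)=\sum_{t=s}^Qg_{t-s+1}v(t).
$$

Let $n=Q+1-s$, and set $h=0$ at nonpositive arguments. Summation by parts yields

$$
\frac{W(s)}{h(n)}=v(Q)+\sum_{k=1}^{Q-1}\{v(Q-k)-v(Q-k+1)\}\,\frac{h(n-k)}{h(n)}.\tag{9}
$$

The coefficients in braces are positive by Step 2. The ratio $h(n+1)/h(n)=1+g_{n+1}/h(n)$ decreases in $n\ge1$. Consequently, each ratio $h(n-k)/h(n)$ is nondecreasing in $n$.

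When $n\le Q-1$ is replaced by $n+1$, the term with $k=n$ rises from zero to a positive value. So (9) is strictly increasing in $n$, and hence strictly decreasing in $s$. Since the weights sum to one, $w(1)>0$. This proves (a).

*Step 4: the threshold.* By (a), a negative weight exists exactly when $W(Q)<0$. By (5), $W(Q)=[P(x_b-\bar x)]_J$. The vector $x_b-\bar x$ equals $\pi+pk$ in period $J-k$ for $0\le k\le Q-1$, and vanishes in earlier periods. Thus

$$
\frac{Q\,W(Q)}{P_{JJ}}=\pi\Big\{Q-\sum_{k=1}^{Q-1}(Q-k)\psi_k\Big\}-\sum_{k=1}^{Q-1}k\psi_k.
$$

Lemma 3(i) gives $\psi_k\ge0$ and $\sum_{k=1}^{J-1}\psi_k=1-r_J/P_{JJ}<1$. The expression in braces therefore exceeds $\sum_{k=1}^{Q-1}k\psi_k\ge0$. This proves (3) and $0\le\pi^*<1$. The same lemma gives $\psi_1>0$ unless $V$ is a multiple of the identity, which completes (b).

*Step 5: monotone effect curves.* The curves in (c) are the convex combinations of the step functions $I\{s\ge t\}$ for $1\le t\le Q$. These step functions give expectations $T(t)=\sum_{s\ge t}w(s)$. By (a), $T$ is nonincreasing from $T(1)=1$ until it reaches $-N$ at the first negative weight. It stays in $[-N,0)$ afterwards. The convex hull of its values is $[-N,1]$. ∎

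### A.5 Proof of Theorem 2

Since $1-m_{ij}=\bar x_i+(1-\bar x_j)$, Lemma 1 gives $D=R+B+F$, where

$$
R=\sum_jr_j\bar x_j(1-\bar x_j),\qquad B=\sum_{i<j}c_{ij}m_{ij}\bar x_i,\qquad F=\sum_{i<j}c_{ij}m_{ij}(1-\bar x_j).
$$

By Lemma 3(i), $B,F\ge0$. Also $R>0$, because some $\bar x_j$ lies strictly between 0 and 1.

The only negative terms in (2) are $-c_{ij}m_{ij}p_{j-s}$ with $s>j-i$. Since $\sum_{s>j-i}p_{j-s}=\bar x_i$, we have $N\le B/D<1$. This proves (a).

For (b), suppose first that $p_0=p_J$. Then $\bar x_{J+1-j}=1-\bar x_j$. The matrix $V$ is invariant under time reversal, and hence so is $P$. The map $(i,j)\mapsto(J+1-j,J+1-i)$ therefore preserves $c_{ij}$ and $m_{ij}$, and it exchanges $\bar x_i$ with $1-\bar x_j$. So $B=F$.

If $p_J>p_0$, then $\bar x$ is $\kappa=1-(p_J-p_0)$ times the vector of an allocation of the preceding type. Let $B^\circ=F^\circ$ be the sums for that allocation. Then $B=\kappa^2B^\circ\le\kappa F^\circ\le F$. In both cases $D>2B$, so $N<1/2$.

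For sharpness, we extend the two-group example of [10]. Let $1\le k\le m$, $J=m+k+1$ and $p_1=p_{m+1}=1/2$, with exchangeable correlation $\phi\to1$. After rescaling, $P$ tends to $I-\mathbf{11}'/J$. The estimator tends to the mean of $\bar Y_1-\bar Y_{m+1}$ over periods $2,\dots,m+1$, minus its mean over the other $k+1$ periods. The limiting expectation is

$$
\frac1m\sum_{s=1}^m\delta(s)+\frac1{k+1}\sum_{s=1}^k\{\delta(s)-\delta(m+s)\},
$$

so $N\to k/(k+1)$. The choice $k=1$, $m=J-2$ satisfies (b) and gives $1/2$. Taking $k=\lfloor(J-1)/2\rfloor$ and $J\to\infty$ gives 1. ∎

### A.6 Proof of Theorem 3

Put $\gamma=\phi/(1+\phi Q)$. We may take $P=I-\gamma\mathbf{11}'$, and we have $\lambda=\gamma+1/Q$. Index exposure times by $n=Q+1-s$, and let $L=Q+1-s^*$.

Let $X_q$ be the $J\times Q$ matrix of exposure indicators for sequence $q$, and let $\bar X$ be the mean of these matrices. Index $n$ occurs once in each of the first $n$ sequences and once in each of the last $n$ periods. Hence $H=\sum_q(X_q-\bar X)'P(X_q-\bar X)$ has entries

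$$
H_{nm}=nI\{n=m\}-\lambda\min(n,m)+\gamma nm/Q.
$$

Its off-diagonal entries are negative. It is positive definite: a null vector would be an effect curve giving the same means in sequences 1 and 2, which forces $\delta(s)=\delta(s-1)$ for $1\le s\le Q$, and so $\delta=0$.

Define $\theta$ by $\theta_n=1$ for $n\le L$ and $(H\theta)_n=0$ for $n>L$. Then $(X_q-\bar X)\theta$ is the weighted least squares residual of the pooled regressor on all the other regressors. It follows that the weights of $\hat\delta_{s^*}$ are $H\theta/(\theta'H\theta)$. They vanish for $n>L$ and sum to one.

A symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse [14, Chapter 6]. Applying this fact to the block of $H$ with indices above $L$ shows that $\theta\ge0$.

Let $S=\sum_mm\theta_m$, and for $1\le n\le Q+1$ define

$$
k_n=\lambda\sum_{m=1}^Q\min(1,m/n)\,\theta_m-\gamma S/Q.
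$$

Then $(H\theta)_n=n(\theta_n-k_n)$ for $n\le Q$. The sequence $k_n$ is strictly decreasing because $\theta\ge0$ and $\theta_1=1$. We claim that

$$
\frac{k_n}{k_n-k_{n+1}}=\xi_{Q+1-n}\qquad(L\le n\le Q).\tag{10}
$$

For $n=Q$, this follows from $k_Q=S/Q^2$ and $k_Q-k_{Q+1}=\lambda S/\{Q(Q+1)\}$. For $L<n\le Q$, the second difference of $nk_n$ equals $-\lambda\theta_n=-\lambda k_n$. Equivalently,

$$
(n-1)(k_{n-1}-k_n)=(n+1)(k_n-k_{n+1})-\lambda k_n.
$$

Assume (10) at $n$, and put $t=Q+1-n$. The left side above is positive, so $Q+2-t-\lambda\xi_t>0$. Rearranging gives

$$
\frac{k_{n-1}}{k_{n-1}-k_n}=1+\frac{(Q-t)\xi_t}{Q+2-t-\lambda\xi_t}.
$$

By (4), this proves (10) by downward induction.

Finally, for $n\le L+1$ we have $\sum_m\min(1,m/n)\theta_m=\sum_m\theta_m-(n-1)/2$. Thus $k_n=k_L+\lambda(L-n)/2$ on this range, and (10) gives $k_L=\lambda\xi_{s^*}/2$. Since $L-n=s-s^*$, for $n\le L$ we obtain

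$$
(H\theta)_n=n(1-k_n)=\frac\lambda2\,(Q+1-s)\Big(s^*+\frac2\lambda-\xi_{s^*}-s\Big).\qquad∎
$$
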